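# Adaptive Stabilization by Piecewise-Constant Gains: Fully Actuated $m$-Input Plants Need Exactly $m+1$ Switches, or $1+\lceil\log_2 m\rceil$ under Known Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—The I-DREM model reference adaptive controller of Glushchenko, Petrov and Lastochkin handles an unknown control input matrix with at most one switch, provided that the regressor is initially exciting. We determine how many switches are needed when no excitation is assumed and the controller is a deterministic linear state feedback that is constant between switches. For plants with $m$ states and $m$ inputs we prove three results. 1) Stabilization takes exactly $m+1$ switches in the worst case. 2) If bounds on $A$, $B$ and $B^{-1}$ are known, it takes exactly $L=1+\lceil\log_2m\rceil$. We also find the exact number for dynamic compensators of each order. 3) With these bounds, a disturbance of unknown size $\delta$ and a prescribed peak gain $\gamma$, the optimal number is asymptotically $L\ln\delta/\ln\gamma$ as first $\delta$ and then $\gamma$ tend to infinity. The first two upper bounds hold for controllable matched plants of any order.

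## I. Introduction

Model reference adaptive control (MRAC) classically needs a persistently exciting regressor for parameter convergence [1], and prior information on the control input matrix $B$. The I-DREM controller [2] weakens both requirements. Its parameters stay frozen until the regressor becomes initially exciting (IE), and then move monotonically to their ideal values. As in [3], a wrong initial guess of the sign of the input gain is corrected by a single switch. With fast adaptation, the scheme resembles one jump from an arbitrary gain to the correct one. We ask whether one jump can really be enough, without continuous adjustment and without the IE assumption. Three problems arise.

The first is excitation. With zero setpoint and a frozen gain, the regressor $(x,u)$ lies in a proper subspace, so the law of [2] never starts. Later schemes also assume finite excitation or a rank condition on the data [4]–[6]. Changing the gain creates excitation. For example, [7] stabilizes a discrete-time plant after applying a few random gains, with process noise exciting the state. We are not aware of a corresponding worst-case count.

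The second is the size of the known bounds on switching. Searching a list of gains stabilizes compact families of plants [8] and handles an unknown input matrix [9], but the whole list may have to be tried. The bound for hysteresis switching is proportional to the number of candidate controllers [10]. Batch least squares changes its estimate at most once per unknown parameter [11]. Rank and determinant arguments in discrete time give counts of experiments or updates that are linear in $n+m$, for $n$ states and $m$ inputs [12], [13].

The third is the disturbance. If its size is unknown, the evidence that justified one switch may later turn out to be false.

*The contribution* of this paper is a set of matching upper and lower bounds for these problems when $n=m$. Given bounds on the plant, one constant gain can double the number of known input directions. The known inputs set up an oscillator, which weakly drives equally many unknown inputs. Conversely, no gain can guarantee more than doubling, and the sign of $\det B$ stays hidden until the last direction is explored. Without bounds on the plant, doubling is impossible. The lower bounds reveal a matrix only as it is queried. This technique comes from the complexity theory of linear equations [14] and was used for discrete-time control in [15].

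## II. Number of Switches

### A. Parameterization

Consider the plant and the reference model

$$\dot x=Ax+Bu+d,\quad x(0)=x_0\ne0,\qquad \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r. \tag{1}$$

The state $x\in\mathbb R^n$ is measured and $u\in\mathbb R^m$. The pair $(A,B)$ is unknown and controllable, $B$ and $B_{ref}$ have full column rank, and $A_{ref}$ is Hurwitz. Unless stated otherwise, $d=0$ and $r=0$. We use Euclidean and spectral norms, and the matching condition of [2].

**Assumption 1.** *There are $k_x,k_r$ with $A+Bk_rk_x=A_{ref}$ and $Bk_r=B_{ref}$.*

This holds automatically for fully actuated plants, that is, for $n=m$. For $\kappa\ge1$, let $\mathcal C_\kappa$ be the class of plants that satisfy Assumption 1, have $\|A\|\le\kappa$, and have all singular values of $B$ in $[1/\kappa,\kappa]$.

The controller may contain a compensator of order $\ell\ge0$:

$$\begin{bmatrix}u\\ \dot w\end{bmatrix}=K\begin{bmatrix}x\\ w\end{bmatrix},\qquad K=\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix},\qquad w\in\mathbb R^\ell,\quad w(0)=0. \tag{2}$$

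The control law of [2] with $r=0$ corresponds to $\ell=0$.

**Definition 1.** *A controller works in successive phases of positive, possibly infinite, length. In each phase it applies (2) with a constant gain. The first gain, each decision to end a phase, and each new gain are deterministic functions of the record of $x$ up to that instant. Ending a phase is a switch.*

**Definition 2.** *A controller stabilizes a class with $s$ switches if, for every plant in the class and every $x_0\neq0$, it makes at most $s$ switches and its last closed-loop matrix is Hurwitz.*

The computation behind the decisions is unrestricted. The main quantity is

$$L=L(m,\ell)=\min\{j\ge1:\ 2^{j-1}(2\ell+1)\ge m+\ell\}. \tag{3}$$

In particular, $L(m,0)=1+\lceil\log_2m\rceil$.

### B. Doubling the number of known inputs

Put $\xi=(x,w)$, $G=\operatorname{diag}(B,I_\ell)$ and $\bar m=m+\ell$. Apply a gain $gK$ with $g$ large. In the time variable $gt$, the closed loop is

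$$\dot\xi=GK\xi+e,\qquad e=(Ax+d,\ 0)/g. \tag{4}$$

We say that *$k$ inputs are known within $\varepsilon$* if the controller has a matrix $V\in\mathbb R^{\bar m\times k}$ with orthonormal columns and a matrix $Y$ with $\|Y-GV\|\le\varepsilon$.

**Lemma 1.** *Let the singular values of $G$ lie in $[1/\kappa,\kappa]$, let $P\ge400\kappa^3\bar m^{3/2}$, and let $\varepsilon\le1/P$. Suppose that $k\ge1$ inputs are known within $\varepsilon$, that $\xi(0)\ne0$, and that $e$ in (4) is any signal with $|e|\le\varepsilon|\xi(0)|$. Then one phase of unit length makes $\min\{2k,\bar m\}$ inputs known within $P\varepsilon$. In this phase $\|K\|\le P$ and $|\xi(0)|/P\le|\xi|\le P|\xi(0)|$.*

**Proposition 1.** *There is $P=P(m,\ell,\kappa)$, equal to $400\kappa^3m^{3/2}$ when $\ell=0$, with the following property. For $0<\varepsilon\le1$ and $g\ge3\kappa P^{2L}/\varepsilon$, a procedure of $L$ phases returns $\hat B$ with $\|\hat B-B\|\le\varepsilon$ for every plant in $\mathcal C_\kappa$, provided that $|d|\le|x_0|$. It lasts at most $L/g$, uses gains of norm at most $gP$, and keeps $|\xi|\le P^L|x_0|$.*

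*If $n=m$ and $\ell=0$, its first gain may be $gK$ for any $K$ with singular values in $[1/(2\kappa),2\kappa]$.*

Both statements are proved in Part A of the Appendix.

### C. Hiding the sign of the determinant

Let $n=m$, $A=I$, and let $B$ be orthogonal. These plants belong to every $\mathcal C_\kappa$. The closed-loop matrix $F$ of (1), (2) satisfies

$$\det(I-F)=\det B\cdot\det\begin{bmatrix}-K_{11}&-K_{12}\\-K_{21}&I-K_{22}\end{bmatrix}. \tag{5}$$

The left side is positive when $F$ is Hurwitz. Hence no gain stabilizes two such plants with opposite signs of $\det B$.

Define $s_0=0$, $s_1=\min\{\ell+1,m\}$, and $s_{j+1}=\min\{2s_j+\ell,m\}$ for $j\ge1$. Then $s_j=\min\{2^{j-1}(2\ell+1)-\ell,\ m\}$ for $j\geq1$, so

$$s_0<s_1<\dots<s_L=m.$$

**Lemma 2.** *Let $T_{j-1}:U_{j-1}\to X_{j-1}$ be a linear isometry between subspaces of $\mathbb R^m$ of dimension $s_{j-1}$. Let a phase with an arbitrary gain $K$ start at $x^*$, where $x^*\in X_{j-1}$ if $j\ge2$. There are subspaces $U_j\supset U_{j-1}$ and $X_j\supset X_{j-1}$ of dimension $s_j$, with $K_{11}X_j\subset U_j$, such that the following holds.*

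*Take any isometry $T_j:U_j\to X_j$ extending $T_{j-1}$, and any disturbance with values in $X_j$. Then all orthogonal $B$ that extend $T_j$ produce the same trajectory in this phase, and along it $x\in X_j$, $u\in U_j$.*

The proof is in Part B of the Appendix.

### D. Exact counts

**Theorem 1.** *Let $\kappa\ge1$ be known, and let $L$ be given by (3).*

1. *For every $n\ge m$, the class $\mathcal C_\kappa$ can be stabilized with $L$ switches.*
2. *For $n=m$, it cannot be stabilized with $L-1$ switches, even if $A=I$ is known and $B$ is known to be orthogonal.*
3. *For $\ell=0$ and every $n\ge m$, the exact ideal parameters $k_x,k_r$ can be installed by switch $L+2$.*

**Theorem 2.** *Let $\ell=0$, and let no bound $\kappa$ be known.*

1. *For every $n\ge m$, the ideal parameters of any plant satisfying Assumption 1 can be installed by switch $m+1$.*
2. *For $n=m$ and any $b>0$, the class of plants with $|\det B|\ge b$ cannot be stabilized with $m$ switches.*

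The proofs are in Parts C and D of the Appendix. Once the ideal parameters are installed, any setpoint may be applied, and $e_{ref}=x-x_{ref}$ obeys $\dot e_{ref}=A_{ref}e_{ref}$. Theorem 2 shows that a lower bound on the determinant, which is the prior information used in [2], saves no switches.

**Remark 1.** The proof of Lemma 2 uses only the range of $K_{12}$. Part 2 of Theorem 1 therefore also holds for the static law $u=K_xx+K_rr$ with any setpoint whose values lie in an $\ell$-dimensional subspace, whatever its spectrum.

**Remark 2.** These are worst-case results for deterministic controllers. For a fixed plant with $d=0$, two independent Gaussian gains make $(x,u)$ exciting almost surely, by the cyclicity argument in Part C (compare [7]). With a disturbance, however, every plant exhibits the worst case, as we now show.

### E. Disturbances of unknown size

A controller *has peak gain $\gamma$ on $\mathcal C_\kappa$* if

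$$|x(t)|+|u(t)|\le\gamma\,(|x_0|+\|d\|_\infty) \tag{6}$$

for all $t$, all plants in $\mathcal C_\kappa$, all $x_0\neq0$ and all bounded measurable $d$. For a given plant and $x_0$, let $N(\delta)$ be the supremum of the number of switches over $\|d\|_\infty\le\delta$. The controller does not know $\delta$.

**Theorem 3.** *Let $n=m$, $\ell=0$, $L=1+\lceil\log_2m\rceil$ and $Q=(400\kappa^3m^{3/2})^{5L}$.*

1. *For every controller with peak gain $\gamma$ on $\mathcal C_\kappa$, every plant in $\mathcal C_\kappa$, every $x_0\neq0$ and every $\delta\ge2\kappa|x_0|$,*
$$N(\delta)\ge L\left\lfloor\frac{\ln\big(\delta/(2\kappa|x_0|)\big)}{\ln(2\gamma+1)}\right\rfloor. \tag{7}$$
2. *For every $\gamma\ge Q^2$, there is a controller with peak gain $\gamma$ on $\mathcal C_\kappa$ such that, for all these plants, all $x_0\neq0$ and all $\delta\ge|x_0|$,*
$$N(\delta)\le L\left(1+\left\lceil\frac{\ln(\delta/|x_0|)}{\ln(\gamma/Q)}\right\rceil\right). \tag{8}$$

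*Thus the optimal value of $\limsup_{\delta\to\infty}N(\delta)/\ln\delta$ is $(1+o(1))L/\ln\gamma$ as $\gamma\to\infty$.*

The proof is in Part E of the Appendix.

## III. Examples

The following examples are analytical. The experiment in [2] uses

$$A=\begin{bmatrix}1&1\\4&2\end{bmatrix},\qquad B=I,\qquad \hat k_x(0)=0.$$

If its setpoint is replaced by zero, then $u=0$, the scalar regressor vanishes, and no adaptation takes place. Since $A$ has the eigenvalue $(3+\sqrt{17})/2$, almost every trajectory diverges. By Theorem 2, three switches give the ideal parameters from any $x_0\ne0$. By Theorem 1, two switches stabilize the plant if a bound $\kappa$ is known.

To see how one switch fails for $m=2$, take $A=I$, $x_0=(1,0)^T$ and the first gain $-2I$. Both matrices $B=\operatorname{diag}(-1,\pm1)$ give $x(t)=e^{3t}x_0$. The second gain is therefore the same for both, and by (5) it fails for one of them.

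The table gives the exact numbers of switches for stabilization when $n=m$.

| $m$ | 1 | 2 | 4 | 16 | 100 |
|---|---|---|---|---|---|
| No bounds, $\ell=0$ | 2 | 3 | 5 | 17 | 101 |
| Known bounds, $\ell=0$ | 1 | 2 | 3 | 5 | 8 |
| Known bounds, $\ell=1$ | 1 | 1 | 2 | 4 | 7 |
| Known bounds, $\ell=4$ | 1 | 1 | 1 | 3 | 5 |

## IV. Conclusion

For fully actuated plants with known bounds and no assumed excitation, one switch suffices exactly when the compensator has order at least $m-1$. A static law needs $1+\lceil\log_2m\rceil$ switches, and $m+1$ if no bounds are known. For a large prescribed peak gain $\gamma$, the logarithmic count is paid again each time the disturbance grows by a factor of order $\gamma$.

The lower bounds concern gains that are constant between switches, so they do not contradict the one-switch property in [2], where the parameters also move continuously. The logarithmic construction uses large gains for short times, and its constants have not been optimized. The exact count for a given reference model with $n>m$ remains open.

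## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Scale so that $|\xi(0)|=1$. The singular values of $Y$ lie in $[1/(2\kappa),2\kappa]$. Write $\xi(0)=\lambda Ya+\xi_\perp$, where $\lambda\ge0$, $|a|=1$ and $Y^T\xi_\perp=0$. Set

$$C=Y^\dagger+a\,\xi_\perp^T/|\xi_\perp|,$$

omitting the second term if $\xi_\perp=0$. Then

$$CY=I,\qquad\|C\|\le3\kappa,\qquad C\xi(0)=\zeta a,\qquad \zeta=\lambda+|\xi_\perp|\in[1/(2\kappa),3\kappa].$$

There is a skew-symmetric $S\in\mathbb R^{k\times k}$ with $\|S\|\le2\pi k$ such that $\chi(t)=e^{St}a$ satisfies

$$\int_0^1\chi\chi^Tdt=I/k. \tag{A1}$$

Indeed, take planar rotations with frequencies $2\pi,4\pi,\dots,2\pi\lfloor k/2\rfloor$, and one zero block if $k$ is odd. A vector of length $\sqrt{2/k}$ in each plane and $\sqrt{1/k}$ in the zero block satisfies (A1). An orthogonal change of coordinates takes this vector to $a$.

Let $V_{new}$ consist of $\min\{k,\bar m-k\}$ orthonormal columns orthogonal to $V$. Pad it with zero columns to obtain $E\in\mathbb R^{\bar m\times k}$. Apply

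$$K=(VS+\eta E)C,\qquad\eta=1/(30\kappa^2\sqrt k). \tag{A2}$$

Then $z=C\xi$ satisfies $\dot z=(S+\Delta)z+Ce$, where

$$\Delta=C(GV-Y)S+\eta CGE,\qquad\|\Delta\|\le6\pi k\kappa\varepsilon+3\kappa^2\eta\le\frac1{5\sqrt k}.$$

Also $|Ce|\le3\kappa\varepsilon\le\zeta/(5\sqrt k)$. Since $S$ is skew-symmetric, Gronwall's inequality gives

$$|z-\zeta\chi|\le\exp(1/5)\,\frac{2\zeta}{5\sqrt k}\le\frac{\zeta}{2\sqrt k}\quad\text{on }[0,1]. \tag{A3}$$

By (A1), (A3) and the Cauchy–Schwarz inequality, $Z=\int_0^1z\chi^Tdt$ is within $\zeta/(2k)$ of $(\zeta/k)I$. Hence $\|Z^{-1}\|\le4k\kappa$.

Put $M=G(VS+\eta E)$, so that $\dot\xi=Mz+e$. The matrix

$$\hat M=\Big(\int_0^1\dot\xi\chi^Tdt\Big)Z^{-1}$$

is computable from $\xi$ by integration by parts, and $\|\hat M-M\|\le4k\kappa\varepsilon$. Therefore

$$\|(\hat M-YS)/\eta-GE\|\le(4k\kappa+2\pi k)\varepsilon/\eta\le330\kappa^3k^{3/2}\varepsilon.$$

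Append $V_{new}$ to $V$, and the corresponding columns of $(\hat M-YS)/\eta$ to $Y$. The total error is at most $P\varepsilon$.

Finally, $\|K\|\le3\kappa(2\pi k+1)\le P$. By (A3), $\zeta/2\le|z|\le3\zeta/2$. Hence $|\xi|\ge|z|/\|C\|\ge1/(12\kappa^2)$ and $|\xi|\le2+\frac32\zeta\|M\|\le P$. ∎

*Proposition 1.* Scale so that $|x_0|=1$, use the time variable of (4), and suppose first that $|e|\le\varepsilon_0=\varepsilon P^{-L}$.

If $\ell=0$, start with any $K$ such that $\|K\|\le2\kappa$ and $|Kx_0|\ge1/(2\kappa)$. Hold it for the time $h=1/(40\kappa^4)$. While $|x|\le2$ we have $|\dot x|\le5\kappa^2$, so $|x-x_0|\le1/(8\kappa^2)$ throughout. Thus $v=\int_0^hKx\,dt$ satisfies $|v|\ge h/(4\kappa)$. With $V=v/|v|$ and $Y=(x(h)-x_0)/|v|$, one input is known within $4\kappa\varepsilon_0$.

If $\ell\ge1$, let $z=(z_0,\dots,z_\ell)=(x_0^Tx,w)$. For unit time apply $\dot w_i=z_{i-1}$ and the plant input $\eta Ez$, where $E\in\mathbb R^{m\times(\ell+1)}$ has ones on its diagonal and zeros elsewhere. Then

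$$z=\chi+O(\eta+\varepsilon_0),\qquad\chi=(1,t,\dots,t^\ell/\ell!),$$

with constants depending only on $\ell$ and $\kappa$. The components of $\chi$ are linearly independent. Fix $\eta$ so small that $Z=\int_0^1z\chi^Tdt$ has a uniformly bounded inverse whenever $\varepsilon_0\le\eta$. Then

$$\eta^{-1}\Big(\int_0^1\dot x\chi^Tdt\Big)Z^{-1}=BE+O(\varepsilon_0).$$

The last $\ell$ columns of $G$ are known in advance. Choose $P$ large enough to cover these constants.

In both cases, after the first phase $\min\{2\ell+1,\bar m\}$ inputs are known within $P\varepsilon_0$, and $1/P\le|\xi|\le P$ in that phase. For $j=2,\dots,L$, apply Lemma 1 with $P^{j-1}\varepsilon_0$ in place of $\varepsilon$. Its hypotheses hold because phase $j$ starts with $|\xi|\ge P^{-(j-1)}$. By (3), all inputs are then known within $\varepsilon$. Take $\hat B$ to be the upper left $n\times m$ block of $YV^T$.

It remains to justify the bound on $e$. While $|\xi|\le2P^L$, equation (4) gives $|e|\le3\kappa P^L/g\le\varepsilon_0$. If $|\xi|$ first reached $2P^L$ at some instant, we could replace $e$ by zero afterwards. The argument above would give $|\xi|\le P^L$ at that instant, a contradiction. ∎

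### B. Proof of Lemma 2

Let $X^+=X_{j-1}+\operatorname{span}\{x^*\}$. The subspace

$$U_{j-1}+K_{11}X^++\operatorname{range}K_{12}$$

has dimension at most $\ell+1$ if $j=1$, and at most $2s_{j-1}+\ell$ otherwise. Choose $U_j$ of dimension $s_j$ containing it.

Since $K_{11}$ is square, $\{x:K_{11}x\in U_j\}$ has dimension at least $s_j$. It also contains $X^+$. Choose $X_j$ of dimension $s_j$ between $X^+$ and this subspace.

For $x\in X_j$ and any $w$, we have $u\in U_j$. Hence $\dot x=x+T_ju+d$ and (2) define a linear system on $X_j\times\mathbb R^\ell$. Its solution is the closed-loop trajectory for every $B$ that extends $T_j$. ∎

### C. Proof of Theorem 1

*Part 1.* Run Proposition 1. Let $H>0$ solve $A_{ref}^TH+HA_{ref}=-I$, and put $\sigma=B_{ref}^THx$. At switch $L$, install

$$u=-g\hat B^\dagger B_{ref}\,\sigma,\qquad\dot w=-w.$$

Assumption 1 gives $A=A_{ref}-B_{ref}k_x$, $B=B_{ref}k_r^{-1}$ and $B^\dagger B_{ref}=k_r$. The matrices $k_x$, $k_r$, $k_r^{-1}$ are uniformly bounded on $\mathcal C_\kappa$. For sufficiently small $\varepsilon$, therefore, $Bu=-gB_{ref}(I+\Delta)\sigma$ with $\|\Delta\|\le1/2$. Then

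$$\frac d{dt}x^THx\le-|x|^2+2\|k_x\||x||\sigma|-g|\sigma|^2\le-\tfrac12|x|^2$$

for $g\ge2\sup\|k_x\|^2$. So the closed loop is Hurwitz.

*Part 2.* Suppose that a controller makes at most $L-1$ switches. Start from $U_0=X_0=\{0\}$ and apply Lemma 2 to its successive gains. Stop after phase $L-1$, or earlier if a phase never ends. For $L=1$, no step is taken.

The resulting isometry is defined on a proper subspace, so it has orthogonal extensions with both signs of the determinant. These two plants produce the same record in all the phases considered, so they receive the same last gain. By (5), one of the two closed loops is not Hurwitz.

*Part 3.* We use Hautus's argument [16]: if $(A_0,B_0)$ is controllable, every $x\ne0$ is cyclic for $A_0+B_0K$ for some $K$. To see this, set $x_1=x$ and choose linearly independent vectors $x_{i+1}=A_0x_i+B_0u_i$ for as long as possible. When the process stops, their span contains $\operatorname{range}B_0$ and is $A_0$-invariant, so it is $\mathbb R^n$. Set $Kx_i=u_i$.

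Cyclicity is the nonvanishing of a polynomial in $(x,K)$. By compactness of the unit sphere, there are a finite set $\mathcal K$ and $\varrho>0$ with the following property. For each $x\ne0$, some member of $\mathcal K$ makes $x$ cyclic, and so does every gain within $2\varrho$ of that member.

In the known Brunovsky coordinates of $(A_{ref},B_{ref})$, the plant is

$$\dot x=A_0x+B_0(\Lambda u+Wx).$$

Here $(A_0,B_0)$ consists of integrator chains $\dot x_{i,j}=x_{i,j+1}$ of lengths $\nu_1,\dots,\nu_m$. The matrices $\Lambda$, $\Lambda^{-1}$, $W$ are uniformly bounded on $\mathcal C_\kappa$. Proposition 1 gives $\hat\Lambda$ with any prescribed accuracy after $L$ phases.

For $h\ge1$, define $\bar x=D_hx$ by $\bar x_{i,j}=h^{\nu_i-j}x_{i,j}$. The control $u=h\hat\Lambda^{-1}\bar K\bar x$ gives

$$\dot{\bar x}=h(A_0+B_0K')\bar x,\qquad K'=\Lambda\hat\Lambda^{-1}\bar K+WD_h^{-1}/h.$$

Since $\|D_h^{-1}\|\le1$, we can fix $h$ and the accuracy so that $\|K'-\bar K\|\le\varrho$ whenever $\bar K$ is within $\varrho$ of $\mathcal K$.

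Use two such phases. In each, take $\bar K$ within $\varrho$ of the member of $\mathcal K$ that corresponds to the current nonzero $\bar x$. Choose the two gains so that their difference has rank $m$, which is possible because $n\geq m$.

In each phase $x(t)$ spans $\mathbb R^n$. So the span of $\varphi=(x,u)$ contains the graphs of both feedbacks, and is all of $\mathbb R^{n+m}$. The identity

$$[A\ \ B]\int\varphi\varphi^Tdt=\int\dot x\varphi^Tdt \tag{C1}$$

now determines the plant from the record. Switch $L+2$ installs its ideal parameters. ∎

### D. Proof of Theorem 2

*Part 1.* Take any times $0<t_1<\dots<t_{m+1}$ and start with $K_1=0$. At $t_j$, for $j\le m$, set $K_{j+1}=K_j+\mathbf e_jx(t_j)^T$, where $\mathbf e_j$ is the $j$th coordinate vector.

Since $x(t_j)\ne0$, the control jumps by a nonzero multiple of $\mathbf e_j$ while $x$ is continuous. The span of $(x,u)$ on $[0,t_{m+1})$ therefore contains $\{0\}\times\mathbb R^m$. It equals $X\times\mathbb R^m$, where $X$ is the span of $x$.

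As $\dot x\in X$, we have $AX+\operatorname{range}B\subset X$. Controllability gives $X=\mathbb R^n$, and (C1) determines the plant at $t_{m+1}$.

*Part 2.* Fix a controller. For $j=1,\dots,m$, we construct a subspace $D\subset\mathbb R^m\times\mathbb R^m$ and a linear map $T:D\to\mathbb R^m$. Write $X$ for the projection of $D$ on the first factor, and $U=\{u:(0,u)\in D\}$. We maintain three properties:

- (a) $x_0\in X$, $\dim X\le j$, and $T(D)\subset X\cap x_0^\perp$.
- (b) $T$ is injective on $\{0\}\times U$.
- (c) All matrices $[A\ \ B]$ that extend $T$ give the same record in the first $j$ phases, with $(x,u)\in D$.

For $j=1$, take $D=\operatorname{span}\{(x_0,K_1x_0)\}$ and $T=0$.

Suppose that $j<m$ and that phase $j+1$ starts at $y_0\in X$ with gain $K$. Define $y_{i+1}=T(y_i,Ky_i)$ for as long as $(y_i,Ky_i)\in D$. If this continues indefinitely, keep $D$ and $T$.

Otherwise, let $i$ be the first index with $(y_i,Ky_i)\notin D$, and choose $v\perp X$, $v\ne0$. Add $(y_i,Ky_i)$ and $(v,Kv)$ to $D$. They are independent modulo the old $D$, so we may set

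$$T(y_i,Ky_i)=v,\qquad T(v,Kv)=0.$$

Property (a) is preserved. For (b), an element of the new $D$ with zero first component contains no multiple of $(v,Kv)$. If $T$ annihilates it, it contains no multiple of $(y_i,Ky_i)$ either, because $v\perp X$. It is then zero by the old (b).

In both cases the span of the constructed vectors is invariant under $A+BK$, and $T$ determines the restriction of $A+BK$ to it. This gives (c).

Stop after $m$ phases, or earlier if a phase never ends. If the controller makes at most $m$ switches, its last gain $K$ is now fixed for all plants of the class that extend $T$.

By (a) and (b), $\dim U\le m-1$. Choose a unit vector $\beta\perp U$. Choose $B_*$ that agrees with $T(0,\cdot)$ on $U$, maps $\beta^\perp$ bijectively onto $x_0^\perp$, and annihilates $\beta$.

The maps $T(x,u)-B_*u$ and $\beta^Tu$ vanish on $\{0\}\times U$. On $D$ they therefore equal $A_*x$ and $-\alpha^Tx$, for some vector $\alpha$ and some $A_*$ with range in $x_0^\perp$. For every $y\in\mathbb R^m$, the plant

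$$A=A_*+y\alpha^T,\qquad B=B_*+y\beta^T$$

extends $T$, and $\det B=c\,x_0^Ty$ with a constant $c\ne0$. Its closed-loop matrix is

$$A_*+B_*K+yq^T,\qquad q=\alpha+K^T\beta.$$

If $q=0$, this matrix has range in $x_0^\perp$ and is singular for every $y$. Take $y$ with $|\det B|\ge b$. If $q\ne0$, take $y$ with $q^Ty>0$ and $x_0^Ty\ne0$, and scale it until the trace is positive and $|\det B|\ge b$. In neither case is the closed loop Hurwitz. ∎

### E. Proof of Theorem 3

*Part 1.* We construct one trajectory in rounds of $L$ phases. Let round $i$ occupy $[\tau_{i-1},\tau_i)$, with $\tau_0=0$. Put

$$M_0=0,\qquad M_i=\sup_{t<\tau_i}(|x|+|u|).$$

In round $i$ the trajectory will satisfy

$$\dot x=x+B_iu+d_i,\qquad B_i\text{ orthogonal},\qquad|d_i|\le|x_0|. \tag{E1}$$

Consequently, for *any* orthogonal $B$, the record before round $i$ is a trajectory of the plant $(I,B)$ with a disturbance of size at most $2M_{i-1}+|x_0|$.

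Begin each round with $U_0=X_0=\{0\}$. In its phase $j\le L$, apply Lemma 2 to the current gain $K$. Since $s_j>s_{j-1}$, we may compose $T_j$ with a reflection of $X_j$ that fixes $X_{j-1}$. We can thus arrange that

$$\det\big(-T_jK|_{X_j}\big)\le0.$$

Then $(I+T_jK)|_{X_j}$ has a real eigenvalue $\mu\ge1$. Let $p\in X_j$ be a corresponding unit left eigenvector, so that

$$\frac d{dt}p^Tx=\mu\,p^Tx+p^Td_i.$$

For at least one of the constant choices $d_i=0$ and $d_i=|x_0|p$, this solution is unbounded. Use that choice in this phase. If the phase never ended, (6) would fail for any orthogonal extension of $T_j$. So the controller must switch.

After $L$ switches, put $B_i=T_L$. This gives (E1). Applying (6) to the plant $(I,B_i)$ yields $M_i\le2\gamma(|x_0|+M_{i-1})$. Hence

$$|x_0|+M_i\le(2\gamma+1)^i|x_0|.$$

Now fix any $(A,B)\in\mathcal C_\kappa$. Define $d=\dot x-Ax-Bu$ on $[0,\tau_i)$, and $d=0$ afterwards. The controller is deterministic, so this disturbance reproduces the record and its $iL$ switches. By (E1),

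$$\|d\|_\infty\le(1+\kappa)M_i+|x_0|\le2\kappa(2\gamma+1)^i|x_0|.$$

This proves (7).

*Part 2.* Put

$$P=400\kappa^3m^{3/2},\quad\varepsilon=\frac1{8\kappa},\quad g=24\kappa^2P^{2L},\quad\rho=\frac\gamma Q>P^L,\quad R_i=\rho^i|x_0|.$$

Call $gK$ a *holding gain* if the singular values of $K$ lie in $[1/(2\kappa),2\kappa]$. Start with the holding gain $gI$.

Block $i\geq0$ begins when $|x|$ first equals $R_i$. It runs Proposition 1 from the current state, using the current holding gain for the first phase, and then installs $-g\hat B^{-1}$. The block is abandoned, and $gI$ is installed instead, if any of the following occurs:

- $|x|$ reaches $R_{i+1}$ before the block is completed;
- a required matrix is undefined;
- a computed gain has norm greater than $gP$;
- the final gain is not a holding gain.

Each block makes at most $L$ switches and leaves a holding gain in force.

Let $\delta_*=\|d\|_\infty$, and suppose that $\delta_*\le R_i$. By Proposition 1, block $i$ is completed with $|x|\le P^LR_i$ and $\|B\hat B^{-1}-I\|\le1/7$. Afterwards

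$$\frac{d|x|}{dt}\le-\frac g2|x|+\delta_*,$$

so $|x|\le P^LR_i<R_{i+1}$ forever. Thus block $i+1$ can begin only if $R_i<\delta_*$. Counting these indices gives (8).

Let $i$ be the last block. If $\delta_*>R_i$, then $|x|<\rho R_i<\rho\delta_*$. Otherwise $|x|\le P^LR_i$, where either $R_i=|x_0|$ or $R_i=\rho R_{i-1}<\rho\delta_*$. In all cases,

$$|x|+|u|\le(1+gP)P^L\rho\,(|x_0|+\delta_*)\le Q\rho\,(|x_0|+\delta_*).$$

Since $Q\rho=\gamma$, this is (6). ∎
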